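# Drop theorem without completeness, Schur property and pure unrectifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu proved the drop theorem and Phelps' lemma for locally complete sets. We study how far this hypothesis can be weakened. Call $A$ a Daneš set if the drop theorem holds for all its relatively locally closed subsets. In a Fréchet space $X$, all Daneš sets are locally complete if and only if $X$ is normable and has the Schur property. In any Banach space, the limit points missing from a Daneš set form a purely 1-unrectifiable set. This bound is sharp. Suppose that the remainder of a metric space in its completion is analytic and lies in a σ-compact set. Then the space is bi-Lipschitz equivalent to a Daneš set in a Banach space if and only if the remainder is purely 1-unrectifiable, and the distortion can be taken arbitrarily close to 1. For Borel subsets of $\mathbb R^n$ with such a remainder, a bi-Lipschitz Daneš copy exists in every Banach space without the Schur property.

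*Keywords:* Drop theorem; Local completeness; Phelps' lemma; Schur property; Purely unrectifiable sets

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space. For $x\in X$ and a nonempty convex set $B\subset X$, write $D(x,B)=\operatorname{co}(\{x\}\cup B)$ for the drop with vertex $x$. Daneš [1] proved his drop theorem for closed sets and balls in Banach spaces, and it is equivalent to Ekeland's variational principle (see [2]). Hamel [3] treated sequentially complete locally convex spaces. Qiu's version requires only local completeness, which is recalled in Section 2.

**Theorem 1.1** ([4], [5, Theorem 1.5]). *Suppose that $A,B\subset X$ are locally closed, $B$ is nonempty, bounded and convex, and $0\notin\operatorname{cl}(A-B)$. If one of the two sets is locally complete, then*

$$\text{every }x_0\in A\text{ admits }a\in A\cap D(x_0,B)\text{ with }A\cap D(a,B)=\{a\}.\tag{1}$$

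Qiu showed that this statement is equivalent to a version of Phelps' lemma and to a variational principle. We need the following part of the latter, where $p_S$ is the Minkowski functional of $S$.

**Theorem 1.2** ([5, Theorem 3.2]). *Suppose that $S\subset X$ is closed, bounded and absolutely convex, and that $f:X\to(-\infty,+\infty]$ is bounded below and has locally closed sublevel sets. If $f(x_0)<\infty$ and $\{f\le f(x_0)\}$ is locally complete, then some $z\in\operatorname{dom}f$ satisfies $f(z)<f(x)+p_S(x-z)$ for all $x\ne z$.*

Later extensions such as [6,7] also rest on local completeness. For the variational principle, completeness is necessary by the arguments of Weston [8] and Sullivan [9]. We ask how much completeness of $A$ the drop theorem needs when none is assumed of $B$. A question of this kind for Banach's fixed point theorem was studied by Elekes [10].

Property (1) for $A$ alone says little about completeness. For instance, it holds for every dense subset of a closed ball of a Banach space that contains the sphere, because the points $a$ obtained for the ball lie on the sphere. Qiu's hypothesis passes to relatively locally closed subsets, and we require the same of the conclusion.

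**Definition 1.1.** A set $A\subset X$ is a *Daneš set* if (1) holds with $A\cap F$ in place of $A$, for every locally closed $F\subset X$ and every nonempty locally closed bounded convex $B$ with $0\notin\operatorname{cl}((A\cap F)-B)$.

By Theorem 1.1, locally complete sets are Daneš sets. In Section 2 we characterize Daneš sets by a weaker completeness property, which is also the exact condition for Phelps' lemma. In Section 3 we prove the lower bound: for a Daneš set $A$ in a Banach space, $\overline A\setminus A$ meets each Lipschitz curve in a set of length zero.

Sections 4 and 5 contain the main result, that this bound is attained. For metric spaces whose remainder is analytic and lies in a σ-compact set, it is the only bi-Lipschitz obstruction (Theorem 5.1). For nonclosed Borel subsets of $\mathbb R^n$ that satisfy it, the possible ambient Banach spaces are exactly those without the Schur property (Theorem 5.3). In Section 6 we show that every Fréchet space other than a normable Schur space contains cubes of all finite dimensions, *all* of whose subsets are Daneš sets. Thus the drop theorem and Ekeland's principle, although equivalent as general statements, hold on very different classes of sets.

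Our main tool extends a result of Aliaga, Gartland, Petitjean and Procházka [11, Theorem A], which builds on work of Bate [12]. They showed that locally flat Lipschitz functions separate the points of a compact purely 1-unrectifiable space uniformly. Remainders are seldom compact, and we pass to analytic sets by proving that a suitable set function is a Choquet capacity. In $\mathbb R^n$, the corresponding passage to Borel sets is an unpublished theorem of Máthé, reported in [13, Remark 1.7]. Theorem 4.1 is a counterpart of it for Banach spaces. We prove it in full and claim no priority for the Euclidean case.

## 2. Conical completeness and local completeness

A *disc* is a bounded absolutely convex set. A sequence $(x_n)$ *converges locally* to $x$ if $x_n-x\in\varepsilon_nT$ for a disc $T$ and numbers $\varepsilon_n\to0$. Locally Cauchy sequences are defined similarly. A set is *locally closed* if it contains the local limits of its sequences. It is *locally complete* if each of its locally Cauchy sequences converges locally to one of its points. We extend continuous functionals and seminorms to the completion $\hat X$.

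**Definition 2.1.** A sequence $(x_n)$ in $X$ *converges conically* to $\xi\in\hat X$ if
$$x_n=\xi+t_nv_n,\qquad 0<t_n\to0,$$
where $(v_n)$ is bounded in $\hat X$ and $\inf_n\ell(v_n)>0$ for some $\ell\in X^*$. A set is *conically complete* if it contains all conical limits of its sequences.

By rescaling we can always arrange that $\ell(v_n)=1$ for all $n$. Completeness with respect to one fixed cone is familiar in vector optimization [14]. Here the cone is allowed to vary.

We use the Brezis–Browder principle [15] in the following form. Suppose that every increasing sequence in an ordered set has an upper bound, and that the set carries a strictly decreasing real function which is bounded below. Then each element lies below a maximal one.

**Theorem 2.1.** *For $A\subset X$ the following are equivalent:*

(i) *$A$ is a Daneš set;*

(ii) *if $F$ is locally closed, $B$ is nonempty, locally closed, bounded and convex with $0\notin\operatorname{cl}B$, $K=\operatorname{cone}(B)$, $x_0\in A\cap F$, and $A\cap F\cap(x_0+K)$ is bounded, then this last set contains a point $z$ with $A\cap F\cap(z+K)=\{z\}$;*

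(iii) *$A$ is conically complete.*

**Proof.** Suppose that (iii) fails. Then there are $x_n=\xi+t_nv_n\in A$ as in Definition 2.1 with $\xi\notin A$, $\ell(v_n)=1$ and $t_{n+1}\le t_n/2$. Let $F$ be the closure of $\{x_n\}$ in $X$, so that $A\cap F=\{x_n:n\ge1\}$. Put
$$w_n=\frac{x_{n+1}-x_n}{t_n-t_{n+1}},\qquad b_n=x_n+(1+t_n)w_n.$$
Both sequences are bounded in $X$, with $\ell(w_n)=-1$ and $\ell(b_n)=\ell(\xi)-1$.

For $B=\overline{\operatorname{co}}\{b_n\}$ we have $\ell\ge1$ on $(A\cap F)-B$, while $x_{n+1}\in D(x_n,B)\setminus\{x_n\}$ for every $n$. So (i) fails. For $B=\overline{\operatorname{co}}\{w_n\}$ we have $0\notin B$ and $x_{n+1}\in x_n+\operatorname{cone}(B)$. So (ii) fails.

Now assume (iii). A conical limit that lies in $X$ is a local limit. Hence $A\cap F$ is conically complete, and we may take $F=X$.

To prove (i), order $P=A\cap D(x_0,B)$ by letting $x\preceq y$ when $y\in D(x,B)$. Choose a continuous seminorm $p$ such that the convex function $\psi(x)=\inf_{b\in B}p(x-b)$ is at least 1 on $A$. If $x,y\in P$ and $y=(1-s)x+sb$ with $b\in B$ and $s\in[0,1]$, then $\psi(y)\le(1-s)\psi(x)$. Therefore
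$$s<1,\qquad s\le\psi(x)-\psi(y).\tag{2}$$
In particular $\psi$ is strictly decreasing. It remains to find an upper bound for a strictly increasing sequence $(x_n)$.

Write $x_{n+1}=x_n+s_n(b_n-x_n)$ with $b_n\in B$. By (2), $0<s_n<1$ and $\sum s_n<\infty$. If $T$ is a closed disc in $\hat X$ containing $B-P$, then $(x_n)$ has a limit $\xi\in\hat X$ and
$$\xi-x_m\in\Big(\sum_{k\ge m}s_k\Big)T.\tag{3}$$
For $m>n$, convexity gives $x_m=x_n+\theta_{nm}(b_{nm}-x_n)$, where $b_{nm}\in B$ and $\theta_{nm}=1-\prod_{k=n}^{m-1}(1-s_k)$. As $m\to\infty$,
$$\theta_{nm}\to\theta_n\in(0,1),\qquad b_{nm}\to c_n:=x_n+\frac{\xi-x_n}{\theta_n}.$$
Moreover $\theta_n\to0$ and
$$x_n=\xi+\frac{\theta_n}{1-\theta_n}(\xi-c_n).$$
The points $c_n$ belong to the closure of $B$ in $\hat X$. The point $\xi$ does not, since $p(\xi-b)\ge1$ for $b\in B$. Strict separation now shows that $x_n\to\xi$ conically. Thus $\xi\in A$.

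By (3), $x_m\to\xi$ locally in $X$, and so $b_{nm}\to c_n$ locally in $X$. Hence $c_n\in B$, and $x_n\preceq\xi$ for all $n$.

To prove (ii), order $A\cap(x_0+K)$ by $K$. Choose $\ell\in X^*$ with $\ell\ge1$ on $B$, and take $\psi=-\ell$. A strictly increasing sequence satisfies $x_{n+1}=x_n+s_nb_n$ with $s_n>0$ and $\sum s_n<\infty$. As above, it converges to a point $\xi=x_n+\theta_nc_n$, where $\theta_n=\sum_{k\ge n}s_k$ and
$$c_n=\lim_m\frac{x_m-x_n}{s_n+\dots+s_{m-1}}$$
is a limit of points of $B$. Since $\ell(c_n)\ge1$, the convergence $x_n\to\xi$ is conical, so $\xi\in A$. The limit defining $c_n$ is then local in $X$. Hence $c_n\in B$ and $\xi$ is an upper bound. □

For example, $\{2^{-n}e_n:n\ge1\}\subset\ell_2$ is a Daneš set which is not closed. Convexity excludes such behaviour.

**Corollary 2.1.** *A convex set $A\subset X$ is a Daneš set if and only if it is locally complete.*

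**Proof.** One direction is Theorem 1.1. Let $A$ be a Daneš set, and let $(x_n)\subset A$ be locally Cauchy with limit $\xi\in\hat X$. Then $x_n-\xi\in t_n^2T$ for a disc $T\subset\hat X$ and some $t_n\in(0,1)$ tending to 0. It suffices to show that $\xi\in A$.

If not, fix $a\in A$. The points $(1-t_n)x_n+t_na\in A$ have the form $\xi+t_nv_n$ with $v_n\to a-\xi\neq0$. A tail of this sequence converges conically to $\xi$, contrary to Theorem 2.1. □

For comparison, the Weston–Sullivan argument shows that Ekeland's principle allows no weakening, with or without convexity.

**Proposition 2.1.** *A set $A\subset X$ is locally complete if and only if the following holds. For every closed disc $S$ and every lower semicontinuous $f:X\to[0,+\infty]$ that is finite somewhere on $A$, some $z\in A$ satisfies $f(z)<f(x)+p_S(x-z)$ for all $x\in A\setminus\{z\}$.*

**Proof.** If $A$ is locally complete, redefine $f$ as $+\infty$ off $A$ and apply Theorem 1.2.

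Otherwise there are a closed disc $S$ and a $p_S$-Cauchy sequence $(x_n)\subset A$ with no local limit in $A$. Its limit $\xi\in\hat X$ is not in $A$, because $S$ is closed. Passing to a subsequence, assume that the $x_n$ are distinct and $p_S(x_{n+1}-x_n)\le2^{-n-1}$. Put $f(x_n)=2^{-n}$, put $f(\xi)=0$ if $\xi\in X$, and let $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous. The point $z$ would have to be some $x_n$, and the inequality fails for $x=x_{n+1}$. □

## 3. A lower bound for the completeness of Daneš sets

Let $\mathcal H^1$ be one-dimensional Hausdorff measure. A metric space $N$ is *purely 1-unrectifiable* if $\mathcal H^1(\gamma(E))=0$ for every $E\subset\mathbb R$ and every Lipschitz map $\gamma:E\to N$. This property is preserved by subsets, countable unions and bi-Lipschitz maps. A Banach space has the *Schur property* if its weakly null sequences are norm null.

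A map $f$ from a metric space to a normed space is *flat at* $\xi$ if $\|f(x)-f(\xi)\|=o(d(x,\xi))$ as $x\to\xi$. It is *locally flat at* $\xi$ if its Lipschitz constant on the ball $B(\xi,r)$ tends to 0 with $r$.

**Lemma 3.1.** *Let $A$ be dense in a complete metric space $M$, and let $\Phi$ be a bi-Lipschitz embedding of $M$ into a Banach space $X$. Then $\Phi(A)$ is a Daneš set if and only if $\ell\circ\Phi$ is flat at every point of $M\setminus A$ for every $\ell\in X^*$.*

**Proof.** Since $\Phi(M)$ is closed, every conical limit of points $\Phi(x_n)$ has the form $\Phi(\xi)$. By Definition 2.1, such convergence means exactly that $x_n\to\xi$ and
$$\ell\Phi(x_n)-\ell\Phi(\xi)>c\,d(x_n,\xi)>0$$
for some $\ell\in X^*$ and $c>0$. A sequence with this property exists in $M$ if and only if some $\ell\circ\Phi$ is not flat at $\xi$. The inequalities are strict, so the sequence can then be chosen in $A$. Apply Theorem 2.1. □

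The next lemma is a form of a standard argument (compare [16, Proposition 2.6]). It needs no measurability assumption.

**Lemma 3.2.** *Let $N$ be a subset of a Banach space $X$, and let $G\subset X^*$ satisfy $\|x\|=\sup_{\ell\in G}|\ell(x)|$ for all $x$. If $\ell|_N$ is flat at every point of $N$ for every $\ell\in G$, then $N$ is purely 1-unrectifiable.*

**Proof.** Let $\gamma:E\to N$ be $L$-Lipschitz, where we may assume that $E$ is bounded. Extend it to an $L$-Lipschitz map $\mathbb R\to X$ by continuity and affine interpolation.

For $\ell\in G$, the derivative $(\ell\gamma)'$ vanishes at every nonisolated point of $E$ where it exists. Thus the measurable set $\{(\ell\gamma)'=0\}$ contains almost all of $E$. Let $\lambda^*$ denote Lebesgue outer measure. Integrating and taking the supremum over $G$, we get
$$\operatorname{diam}\gamma(I)\le L\big(\lambda^*(I)-\lambda^*(E\cap I)\big)$$
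for each bounded interval $I$. Cover $E$ by an open set of measure less than $\lambda^*(E)+\varepsilon$, with components $I_j$. Then $\sum_j\operatorname{diam}\gamma(I_j)\le L\varepsilon$. Hence $\mathcal H^1(\gamma(E))=0$. □

**Theorem 3.1.** *Let $A$ be a Daneš set in a Banach space $X$. Then*

(i) *$\overline A\setminus A$ is purely 1-unrectifiable;*

(ii) *if $X$ has the Schur property, $A$ is closed.*

**Proof.** By Lemma 3.1, the restriction of each $\ell\in X^*$ to $\overline A$ is flat at all points of $\overline A\setminus A$. Lemma 3.2 gives (i). If $x_n\in A$ and $x_n\to\xi\notin A$, flatness says that the unit vectors $(x_n-\xi)/\|x_n-\xi\|$ tend weakly to 0. This gives (ii). □

## 4. Flattening of purely unrectifiable sets

Fix a nonzero Banach space $Z$ with norm metric $d$, and a compact set $K\subset Z$. Curves are rectifiable and, unless stated otherwise, parametrized by arc length. For an open set $U\subset Z$, let $w_U=1/2$ on $U$ and $w_U=1$ elsewhere. Define
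$$c_U(\gamma)=\int w_U(\gamma(t))\,dt,\qquad d_U(x,y)=\inf\{c_U(\gamma):\gamma\text{ joins }x\text{ to }y\}.$$
Weighted lengths of this kind are used in [11,12]. The metric $d_U$ decreases as $U$ grows, and $d/2\le d_U\le d$. On every ball contained in $U$ it equals $d/2$.

For an arbitrary set $N\subset K$ put
$$d_N=\sup\{d_U:U\supset N\text{ open}\}.$$
This is again a metric between $d/2$ and $d$. We shall prove the following.

**Theorem 4.1.** *If $N\subset K$ is analytic and purely 1-unrectifiable, then $d_N=d$.*

The proof requires four lemmas. In the first three, $N$ is any subset of $K$.

**Lemma 4.1.** *For every $\varepsilon>0$ there is an open $U\supset N$ with $d_U\ge d_N-\varepsilon$ on $Z\times Z$.*

**Proof.** Put $\delta=\varepsilon/5$. The continuous functions $d_U$, $U\supset N$, form an upward directed family with continuous supremum. By Dini's theorem, one of them satisfies $d_U\ge d_N-\delta$ on $K\times K$. Shrink $U$ so that it lies in the $\delta$-neighbourhood of $K$. The triangle inequality then gives $d_U\ge d_N-5\delta$ on $\overline U\times\overline U$.

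A curve from $x$ to $y$ that misses $\overline U$ has cost at least $d(x,y)$. Any other curve has a first point $x'$ and a last point $y'$ in $\overline U$. Its cost is at least
$$d(x,x')+d_U(x',y')+d(y',y)\ge d_N(x,y)-\varepsilon.\qquad\square$$

**Lemma 4.2.** *Let $V\supset N$ be bounded and open, and let $\delta>0$. There is an open set $U$ with $N\subset U\subset V$ such that $d_U\ge d_N-\delta$ and*
$$d_N(\gamma(a),\gamma(b))\le c_U(\gamma)+\delta(b-a)\tag{4}$$
*for every curve $\gamma:[a,b]\to Z$ that maps $(a,b)$ into $V$ and has an endpoint outside $V$.*

**Proof.** Let $r(x)=\operatorname{dist}(x,Z\setminus V)$. For $k\in\mathbb Z$, put $R_k=\{2^{k-1}\le r\le2^{k+2}\}$. By Lemma 4.1, choose an open $G_k\supset N$ with $d_{G_k}\ge d_N-\delta2^{k-1}$. The closed sets $R_k$ form a locally finite family in $V$. Hence
$$U=V\setminus\bigcup_k(R_k\setminus G_k)$$
is open, and it contains $N$.

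Consider a curve $\sigma$ that starts at $x\in V$ and has length $r(x)/2$. If $2^k\le r(x)<2^{k+1}$, then $\sigma$ lies in $R_k$. Since $U\cap R_k\subset G_k$, we have $c_U(\sigma)\ge c_{G_k}(\sigma)$. The length of $\sigma$ is at least $2^{k-1}$, so $\sigma$ satisfies (4).

Now let $\gamma$ be as in the statement. After splitting and reversing it if necessary, assume that $\gamma([a,b))\subset V$ and $\gamma(b)\notin V$. Define $t_0=a$ and $t_{j+1}=t_j+r(\gamma(t_j))/2$. Since $r(\gamma(t))\le b-t$, all $t_j$ are less than $b$. Their limit is a zero of $r\circ\gamma$, so it equals $b$. Adding (4) over the intervals $[t_j,t_{j+1}]$ proves (4) for $\gamma$.

Finally, shrink $U$ by Lemma 4.1 to obtain $d_U\ge d_N-\delta$. This preserves (4). □

The next lemma is the key step. Its point is that $U$ does not depend on $W$.

**Lemma 4.3.** *Let $x,y\in Z$ and $\varepsilon>0$. There is an open $U\supset N$ such that*
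$$d_{U\cup W}(x,y)\ge d_W(x,y)-\varepsilon\quad\text{for every open }W\supset N.$$

**Proof.** Put $L=2d(x,y)$. Choose $m\in\mathbb N$ and $\delta>0$ with $L/m+\delta(L+1)\le\varepsilon$. Start with a bounded open $V_0\supset N$. For $i=1,\dots,m$, obtain $V_i$ from $V_{i-1}$ by Lemma 4.2. We show that $U=V_m$ works.

Let $W\supset N$ be open, so that $d_W\le d_N$. In computing $d_{U\cup W}(x,y)$ it suffices to consider curves $\gamma$ of length at most $L$. For such a curve there is an $i$ for which the time spent in $V_{i-1}\setminus V_i$ is at most $L/m$. Write $V=V_{i-1}$ and $V'=V_i$. Then
$$w_{V'}\le w_{U\cup W}+\mathbf 1_{V\setminus V'}\ \text{ on }V,\qquad w_W=w_{U\cup W}\ \text{ off }V.\tag{5}$$

*Case 1.* The curve lies in $V$. Then
$$d_W(x,y)\le d_N(x,y)\le c_{V'}(\gamma)+\delta\le c_{U\cup W}(\gamma)+L/m+\delta.$$

*Case 2.* The curve does not lie in $V$. The Lipschitz function $u(t)=d_W(x,\gamma(t))$ satisfies $u'\le w_W\circ\gamma$ almost everywhere. Each component $I$ of $\gamma^{-1}(V)$ has an endpoint mapped outside $V$. So (4) and $d_W\le d_N$ give
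$$\int_Iu'\le\int_I(w_{V'}\circ\gamma+\delta).$$
Use this bound on the components and the pointwise bound elsewhere. By (5),
$$d_W(x,y)=\int u'\le c_{U\cup W}(\gamma)+L/m+\delta L.$$

In both cases $d_W(x,y)\le c_{U\cup W}(\gamma)+\varepsilon$. □

The compact case is essentially contained in [11, Section 2]. We include a short proof in the form that we need.

**Lemma 4.4.** *If $C\subset K$ is compact and purely 1-unrectifiable, then $d_C=d$.*

**Proof.** Assume that $C\neq\emptyset$, fix $x,y$, and let $U_n=\{\operatorname{dist}(\cdot,C)<1/n\}$. Choose curves $\gamma_n$ from $x$ to $y$ with $c_{U_n}(\gamma_n)\le d_C(x,y)+1/n$. Their lengths are bounded, so their constant speed parametrizations on $[0,1]$ are uniformly Lipschitz. Passing to a subsequence, we have uniform limits
$$r=\lim_n\operatorname{dist}(\gamma_n(\cdot),C),\qquad u=\lim_nd(x,\gamma_n(\cdot)).$$

Let $T=r^{-1}(0)$. For $t\in T$ the sequence $(\gamma_n(t))$ is relatively compact. By the Arzelà–Ascoli theorem, a further subsequence converges on $T$ to a Lipschitz map $\gamma:T\to C$. Since $\mathcal H^1(\gamma(T))=0$, the set $u(T)$ is Lebesgue null. The range of $u$ contains $[0,d(x,y)]$. Therefore the components $I_j$ of $[0,1]\setminus T$ satisfy
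$$\sum_j\operatorname{diam}u(I_j)\ge d(x,y).$$

Choose intervals $[a_j,b_j]\subset I_j$ for finitely many $j$. For large $n$, the curve $\gamma_n$ avoids $U_n$ on all of them. Letting $n\to\infty$ gives $d_C(x,y)\ge\sum_j|u(b_j)-u(a_j)|$. The supremum of these sums is at least $d(x,y)$. □

**Proof of Theorem 4.1.** We use Choquet's theorem [17, Theorem 30.13]. Let $\kappa$ be a finite, nonnegative, monotone function on the subsets of $K$ such that

(a) $\kappa(\bigcup E_n)=\sup\kappa(E_n)$ for every increasing sequence $(E_n)$;

(b) every compact $C$ with $\kappa(C)<s$ has a relatively open neighbourhood $O$ with $\kappa(O)<s$.

The theorem states that $\kappa(N)=\sup\{\kappa(C):C\subset N\text{ compact}\}$ for every analytic $N\subset K$.

Fix $x,y$ and put $\kappa(E)=d(x,y)-d_E(x,y)$. Monotonicity and (b) follow from the definition of $d_E$. To check (a), let $E_n$ increase to $E$. Apply Lemma 4.3 to $E_n$ and $\varepsilon2^{-n}$ to obtain $U_n$, and put $G_n=U_1\cup\dots\cup U_n$.

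An open set $W\supset E_n$ contains $E_1,\dots,E_n$. So we can adjoin $U_1,\dots,U_n$ to it one at a time, which gives
$$d_{G_n}(x,y)\ge d_{G_n\cup W}(x,y)\ge d_W(x,y)-\varepsilon.$$
Thus $d_{G_n}(x,y)\ge d_{E_n}(x,y)-\varepsilon$. For $G=\bigcup G_n$ we have $c_{G_n}(\gamma)\downarrow c_G(\gamma)$ on every curve. Consequently
$$d_E(x,y)\ge d_G(x,y)=\inf_nd_{G_n}(x,y)\ge\inf_nd_{E_n}(x,y)-\varepsilon.$$
This proves (a). By Lemma 4.4, $\kappa$ vanishes on the compact subsets of $N$. Hence $\kappa(N)=0$. □

**Definition 4.1.** A subset of a complete metric space $M$ is *tame* if it is a countable union of analytic subsets of compact subsets of $M$.

All σ-compact sets are tame, as are all Borel subsets of a σ-compact space.

**Theorem 4.2.** *Let $N$ be a tame, purely 1-unrectifiable subset of a complete metric space $(M,d)$, and let $\varepsilon>0$. There is a pseudometric $\rho$ on $M$ such that*

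(i) *$d-\varepsilon\le\rho\le d$;*

(ii) *for every $\eta>0$, each point of $N$ has a neighbourhood in $M$ on which $\rho\le\eta d$.*

**Proof.** Write $N$ as an increasing union of relatively compact analytic sets $N_j$, and put $\rho_0=d$. Suppose that $\rho_{j-1}$ is a metric bi-Lipschitz equivalent to $d$. Embed $(M,\rho_{j-1})$ isometrically into a Banach space. There $N_j$ is still analytic, relatively compact and purely 1-unrectifiable.

By Theorem 4.1 and Lemma 4.1, there is an open $U\supset N_j$ such that the restriction $\rho_j$ of $d_U$ to $M$ satisfies
$$\max\{\rho_{j-1}/2,\ \rho_{j-1}-\varepsilon2^{-j}\}\le\rho_j\le\rho_{j-1}.$$
Also $\rho_j=\rho_{j-1}/2$ near each point of $N_j$. The limit $\rho=\lim\rho_j$ satisfies (i). If $\xi\in N_j$ and $m\ge1$, then $\rho\le\rho_{j+m-1}\le2^{-m}d$ near $\xi$. This is (ii). □

## 5. The equivalence between the drop theorem and pure unrectifiability

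We now prove the converse of Theorem 3.1.

**Theorem 5.1.** *Let $(A,d)$ be a metric space with completion $M$, and suppose that $M\setminus A$ is tame. The following are equivalent:*

(i) *$A$ is bi-Lipschitz equivalent to a Daneš set in some Banach space;*

(ii) *for each $\varepsilon\in(0,1)$ there is a map $\Phi$ of $A$ onto a Daneš set in a Banach space such that*
$$(1-\varepsilon)d(x,y)\le\|\Phi(x)-\Phi(y)\|\le d(x,y);$$

(iii) *$M\setminus A$ is purely 1-unrectifiable.*

**Proof.** Clearly (ii) implies (i). A bi-Lipschitz embedding of $A$ extends to $M$, so (i) implies (iii) by Theorem 3.1.

Assume (iii). For $k\ge0$, apply Theorem 4.2 to $N=M\setminus A$ and $\varepsilon2^{-k}$, and call the resulting pseudometric $\sigma_k$. Fix $o\in M$ and define $\Phi_k:M\to\ell_\infty(M)$ by
$$\Phi_0(x)=\sigma_0(x,\cdot)-\sigma_0(o,\cdot),\qquad\Phi_k(x)=\min\{\sigma_k(x,\cdot),2^{1-k}\}\quad(k\ge1).$$
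The distance $\|\Phi_k(x)-\Phi_k(y)\|$ equals $\sigma_0(x,y)$ for $k=0$, and $\min\{\sigma_k(x,y),2^{1-k}\}$ for $k\ge1$. So each $\Phi_k$ is 1-Lipschitz and flat at the points of $N$.

The map $\Phi=(\Phi_k)_{k\ge0}$ takes values in the $c_0$-sum $X$ of copies of $\ell_\infty(M)$, and it is 1-Lipschitz. The lower estimate in (ii) follows from $\Phi_0$ when $d(x,y)\ge1$, and from $\Phi_k$ when $2^{-k}\le d(x,y)<2^{1-k}$.

For $\ell\in X^*$ we have $\ell\Phi=\sum_k\ell_k\Phi_k$ with $\sum\|\ell_k\|<\infty$. Hence $\ell\Phi$ is flat at every point of $N$. By Lemma 3.1, $\Phi(A)$ is a Daneš set. □

For subsets of $\mathbb R^n$ the ambient space can be prescribed. We give $\mathbb R^n$ the maximum norm $|\cdot|$. The partitions of unity and nested open sets used below are adapted from constructions of nondifferentiable Lipschitz functions; see [13, Lemmas 2.4 and 2.6], which follow Alberti, Csörnyei and Preiss.

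**Lemma 5.1.** *Let $N\subset\mathbb R^n$ be analytic and purely 1-unrectifiable, let $V\supset N$ be open, and let $\varepsilon>0$. Put $r(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus V)\}$. There is a 3-Lipschitz map $h:\mathbb R^n\to\mathbb R^n$ such that $|h|\le\varepsilon r$ and $\mathrm{id}-h$ is locally flat at every point of $N$.*

**Proof.** Let $\mathcal F$ be the class of real Lipschitz functions that are locally flat at every point of $N$. Every 1-Lipschitz $f$ is a uniform limit of 1-Lipschitz members of $\mathcal F$. Indeed, take $\rho\ge d-\eta$ from Theorem 4.2 and put $\tilde f(x)=\inf_y(f(y)+\rho(x,y))$. Then $f-\eta\le\tilde f\le f$ and $|\tilde f(x)-\tilde f(y)|\le\rho(x,y)$.

Cover $V$ by compact sets $C_i$, $i\ge1$, with open neighbourhoods $O_i$ that are relatively compact in $V$ and locally finite in $V$. Approximate $\operatorname{dist}(\cdot,C_i)$ by a member of $\mathcal F$ and compose with a piecewise linear function. This gives $\psi_i\in\mathcal F$ with values in $[0,1]$, equal to 1 on $C_i$ and to 0 off $O_i$. The functions $\chi_i=\psi_i\prod_{j<i}(1-\psi_j)$ belong to $\mathcal F$ and form a partition of unity on $V$.

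Choose $\eta_i>0$ with $\eta_i\le\varepsilon\inf_{O_i}r$ and $\eta_i\operatorname{Lip}(\chi_i)\le2^{-i}$. Choose 1-Lipschitz maps $g_i:\mathbb R^n\to\mathbb R^n$ with coordinates in $\mathcal F$ and $|\mathrm{id}-g_i|\le\eta_i$. Put
$$h=\sum_i\chi_i\,(\mathrm{id}-g_i).$$
Then $|h|\le\varepsilon r$, and
$$|h(x)-h(y)|\le2|x-y|\sum_i\chi_i(x)+\sum_i\eta_i|\chi_i(x)-\chi_i(y)|\le3|x-y|.$$
On $V$ we have $\mathrm{id}-h=\sum\chi_ig_i$. This sum is locally finite, and its terms are locally flat at the points of $N$. □

**Theorem 5.2.** *Let $X$ be a Banach space without the Schur property, and let $N\subset\mathbb R^n$ be analytic and purely 1-unrectifiable. There is a bi-Lipschitz embedding $\Phi:\mathbb R^n\to X$ such that $\Phi(A)$ is a Daneš set for every $A\subset\mathbb R^n$ with $\overline A\setminus A\subset N$.*

**Proof.** The space $X$ contains a normalized weakly null sequence. By the Bessaga–Pełczyński selection principle [18], it has a basic subsequence $(e_j)$. For $k\ge0$ and $a\in\mathbb R^n$, put $T_ka=\sum_{i=1}^na_ie_{kn+i}$. Then $\|\ell\circ T_k\|\to0$ for every $\ell\in X^*$. There is also $c>0$ such that
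$$c\sup_k|a^k|\le\Big\|\sum_kT_ka^k\Big\|\le n\sum_k|a^k|\tag{6}$$
for all absolutely summable sequences $(a^k)$ in $\mathbb R^n$.

Let $\varepsilon_k=2^{-k-2}$, $h_0=\mathrm{id}$ and $V_1=\mathbb R^n$. Given $V_k$, obtain $h_k$ from Lemma 5.1 applied to $V_k$ and $\varepsilon_k$. Let $V_{k+1}$ consist of the points of $V_k$ near which $\mathrm{id}-h_k$ is $\varepsilon_k$-Lipschitz. This set is open and contains $N$. Define
$$\Phi(x)=\sum_{k\ge0}T_k\big(h_k(x)-h_{k+1}(x)\big).$$
The series converges because $|h_k|\le\varepsilon_k$ for $k\ge1$.

Fix $x\ne y$, and write $v=x-y$ and $\Delta_j=h_j(x)-h_j(y)$. If the segment $[x,y]$ lies in $V_{j+1}$, then $|\Delta_j-v|\le\varepsilon_j|v|$. Since $\Delta_j\to0$, there is a largest $k\ge1$ with $[x,y]\subset V_k$. For $j>k$ the segment contains a point $z\notin V_j$, so $|\Delta_j|\le\varepsilon_j(|x-z|+|z-y|)$. Altogether,
$$|\Delta_j-v|\le\varepsilon_j|v|\ \ (j<k),\qquad|\Delta_k|\le3|v|,\qquad|\Delta_j|\le\varepsilon_j|v|\ \ (j>k).$$
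It follows that
$$\sum_j|\Delta_j-\Delta_{j+1}|\le8|v|,\qquad|\Delta_{k-1}-\Delta_{k+1}|\ge|v|/2.\tag{7}$$
By (6) and (7), $c|v|/4\le\|\Phi(x)-\Phi(y)\|\le8n|v|$.

Finally, let $\xi\in N$ and $\ell\in X^*$. Each map $h_j-h_{j+1}=(\mathrm{id}-h_{j+1})-(\mathrm{id}-h_j)$ is flat at $\xi$. So (7) gives, for every $J$,
$$\limsup_{x\to\xi}\frac{|\ell\Phi(x)-\ell\Phi(\xi)|}{|x-\xi|}\le8\sup_{j\ge J}\|\ell\circ T_j\|.$$
The right side tends to 0, so $\ell\Phi$ is flat at $\xi$. Apply Lemma 3.1 with $M=\overline A$. □

Combining Theorems 3.1 and 5.2, we obtain a complete answer for Borel sets.

**Theorem 5.3.** *Let $A\subset\mathbb R^n$ be a nonclosed Borel set and $X$ a Banach space. Then $A$ is bi-Lipschitz equivalent to a Daneš set in $X$ if and only if $X$ fails the Schur property and $\overline A\setminus A$ is purely 1-unrectifiable.*

On the line, pure 1-unrectifiability means Lebesgue measure zero, and every null set lies in a Borel null set. Hence no measurability assumption is needed there.

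**Corollary 5.1.** *A dense subset of $[0,1]$ is bi-Lipschitz equivalent to a Daneš set in $\ell_2$ if and only if its complement in $[0,1]$ is Lebesgue null.*

The next three examples show the limits of Theorem 5.1.

**Example 5.1.** *One cannot take $\varepsilon=0$.* Let $A=\{2^{-k}:k\ge0\}$, and let $\Phi$ embed $A\cup\{0\}$ isometrically into a Banach space. Choose $\ell$ of norm one with $\ell\Phi(1)-\ell\Phi(0)=1$. Then $\ell\Phi(t)-\ell\Phi(0)=t$ for all $t\in A$. By Lemma 3.1, $\Phi(A)$ is not a Daneš set.

**Example 5.2.** *"Tame" cannot be replaced by "closed and separable".* We adapt Erdős' space [19]. Let
$$E=\{x\in\ell_1:\|x\|<1,\ x_k\in\{0,1/k\}\text{ for all }k\},\qquad u(x)=1-\|x\|.$$
Adjoin a point $*$ with $u(*)=0$, and metrize $N=E\cup\{*\}$ by
$$d(x,y)=\min\{\|x-y\|,\,u(x)+u(y)\},\qquad d(x,*)=u(x).$$
A Cauchy sequence either tends to $*$ or converges in norm to a point of $E$. So $N$ is complete, and it is clearly separable.

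Finitely supported functionals are locally constant on $E$, so $E$ is purely 1-unrectifiable in the norm metric by Lemma 3.2. On $E$ the two metrics agree locally. Hence $N$ is purely 1-unrectifiable.

We claim that $f(*)=f(0)$ for every real Lipschitz function $f$ that is flat at all points of $N$. For $\varepsilon>0$ consider the closed set
$$P=\{x\in N:|f(x)-f(0)|\le\varepsilon(1-u(x))\},$$
which contains 0. Ekeland's principle in the complete space $P$ gives $z\in P$ with $u(z)\le u(x)+d(x,z)/2$ for all $x\in P$.

Suppose that $z\neq*$. Then $z_k=0$ for infinitely many $k$. For large such $k$, the point $x=z+e_k/k$ lies in $E$ and satisfies
$$d(x,z)=1/k,\qquad u(x)=u(z)-1/k,\qquad|f(x)-f(z)|\le\varepsilon/k.$$
Thus $x\in P$, contradicting the choice of $z$. Hence $*\in P$ for every $\varepsilon$, and the claim follows.

Now take a dense sequence $(q_i)$ in $N$ and put $A=\{(q_i,1/j):i\le j\}\subset N\times[0,1]$. The remainder of this countable space is $N\times\{0\}$. Suppose that a bi-Lipschitz embedding $\Phi$ of its completion maps $A$ onto a Daneš set. By Lemma 3.1 and the claim, $\ell\Phi(0,0)=\ell\Phi(*,0)$ for all $\ell$. This contradicts injectivity.

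**Example 5.3.** *Under the continuum hypothesis, analyticity cannot be omitted even in the plane.* Take a Sierpiński set $N\subset\mathbb R^2\setminus\mathbb Q^2$ of full outer measure. It meets every Lebesgue null set in a countable set, so it is purely 1-unrectifiable. A Lipschitz function on $\mathbb R^2$ that is flat at all points of $N$ has zero gradient almost everywhere, and so is constant. By Lemma 3.1, $\mathbb R^2\setminus N$ is not bi-Lipschitz equivalent to a Daneš set in any Banach space.

## 6. The drop theorem in Fréchet spaces

In a Fréchet space every convergent sequence converges locally. Hence the locally complete sets are exactly the closed sets.

We use the standard parametrization $\omega=(\omega_1,\omega_2):[0,1]\to[0,1]^2$ of the von Koch curve. With $\alpha=\log3/\log4<1$, it satisfies
$$C^{-1}|s-t|^\alpha\le|\omega(s)-\omega(t)|\le C|s-t|^\alpha\tag{8}$$
for some constant $C$ (see [20]).

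**Lemma 6.1.** *If a Fréchet space $X$ has an infinite-dimensional reflexive closed subspace $Y$, then $X$ contains a homeomorphic copy of $Q=[0,1]^{\mathbb N}$ all of whose subsets are Daneš sets.*

**Proof.** We may assume that $Y$ is separable. Apply Markushevich's biorthogonalization to a dense sequence in $Y$ and a separating sequence in $Y^*$. This gives a biorthogonal system $(e_j,e_j^*)$ in which the $e_j^*$ separate the points of $Y$.

Let $(\psi_j)$ enumerate the smallest family of functions $Q\to[0,1]$ that contains the coordinates and is closed under composition with $\omega_1$ and $\omega_2$. By metrizability, choose $a_j>0$ with $\sum a_jp(e_j)<\infty$ for every continuous seminorm $p$. Then
$$\Phi(q)=\sum_ja_j\psi_j(q)e_j$$
is continuous and injective. So it is a homeomorphism onto a compact set.

Suppose that $\Phi(q_n)=\Phi(q)+t_nv_n$ converges conically, with $\ell(v_n)=1$. Applying $e_j^*$ gives $\psi_j(q_n)-\psi_j(q)=O(t_n)$ for each $j$. The same bound holds for $\omega_1\circ\psi_j$ and $\omega_2\circ\psi_j$, which belong to the family. By (8),
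$$\psi_j(q_n)-\psi_j(q)=O(t_n^{1/\alpha})=o(t_n).$$
Thus $e_j^*(v_n)\to0$ for all $j$. By reflexivity, $(v_n)$ has a weak cluster point $v\in Y$. Then $v=0$ and $\ell(v)=1$, which is impossible.

So no sequence in $\Phi(Q)$ converges conically, and Theorem 2.1 applies to every subset. □

**Theorem 6.1.** *For a Fréchet space $X$, exactly one of the following holds.*

(i) *$X$ is normable and has the Schur property. In this case the Daneš sets are precisely the locally complete sets.*

(ii) *For every $n$, the space $X$ contains a homeomorphic copy of $[0,1]^n$ all of whose subsets are Daneš sets.*

**Proof.** The assertion in (i) follows from Theorems 1.1 and 3.1. It excludes (ii), since a cube has nonclosed subsets.

Suppose that $X$ is not normable. By a theorem of Bessaga, Pełczyński and Rolewicz [21], it has an infinite-dimensional closed nuclear subspace. Such a subspace is reflexive, so Lemma 6.1 gives (ii).

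Suppose that $X$ is a Banach space without the Schur property. By (8), the compact set $N=\omega([0,1])^n\subset\mathbb R^{2n}$ is bi-Lipschitz equivalent to the snowflake $([0,1]^n,|\cdot|^\alpha)$. Snowflakes are purely 1-unrectifiable [16, Propositions 2.6 and 2.9]. Every $A\subset N$ satisfies $\overline A\setminus A\subset N$. So the embedding of Theorem 5.2 maps $N$ onto the required cube. □

**Remark 6.1.** By Theorem 2.1, all our results on Daneš sets apply equally to Phelps' lemma in the form of Theorem 2.1(ii).

**Remark 6.2.** A countable dense subset of one of the cubes in Theorem 6.1 is meagre in itself, so it admits no compatible complete metric. The drop theorem and Phelps' lemma hold on all its subsets, while Ekeland's principle fails on it by Proposition 2.1. This is consistent with the equivalences in [5]. The deduction of Ekeland's principle there applies the drop theorem in $X\times\mathbb R$, where the last coordinate supplies the functional required in Definition 2.1.
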